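# The Required Model Size of Learned Database Operations under Every Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned cardinality estimator is trained for one workload, and its size should depend on that workload. Zeighami and Shahabi bounded the model size needed for a given average error under uniformly distributed queries. They also observed that no nontrivial lower bound holds for all query distributions at once. We ask what the required size is for a *given* distribution, and we answer for every distribution. For one attribute, we give a formula that is correct up to absolute constants in size and error. For $d$ attributes, we define a workload dimension using determinants of query answers. Up to absolute constants in size and error, it equals the number of records in the best weighted sample. It also gives the size of the best model of any kind, up to the number of bits needed to store one record. The sample can be found in polynomial time in every dimension.

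## 1 Introduction

Learned database operations replace a dataset by a small model that estimates query answers. Zeighami and Shahabi (2024) introduced the *required model size*: the fewest bits with which a model can reach error $\epsilon$ on every dataset of $n$ records. They studied it for indexing, cardinality estimation and range-sum estimation.

Their summary table has two entries marked as admitting no nontrivial bound. These are cardinality and range-sum estimation when the error is averaged over an arbitrary query distribution $\mu$. The reason is their Lemma 2: if the queries are narrow enough, a model can ignore the data.

That lemma rules out a lower bound that is independent of $\mu$. A deployed system, however, has one particular $\mu$, recorded in its query log. **Which property of $\mu$ determines the required model size, and can it be computed from the log?**

### 1.1 Our Results

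Table 1 lists our bounds. Each holds for every $\mu$, with no assumption of smoothness or independence between attributes.

| Quantity | Lower bound | Upper bound | Result |
|---|---|---|---|
| Bits, $d=1$ | $\sum_{j\ge0}(P(2^j\delta)-1)$ | same | Theorem 1 |
| Sampled records, any $d$ | $\min\{n,\dim_\mu(\delta)\}$ | same, plus one | Theorem 2 |
| Bits, any $d$ | $\min\{n,\dim_\mu(\delta)\}$ | same, times $d\log(2d/\delta)$ | Theorem 2 |
| Bits, fixed $d$ | $G(\delta)$ | $L^{d+1}G(\delta/L^d)$ | Theorem 4 |

*Table 1: Here $\delta=\epsilon/n$ and $L=\log(1/\delta)$. Constant factors are omitted, including those multiplying $\delta$. They are absolute except in the last row. The first and last rows assume $\epsilon\ge1$.*

First, in one dimension, only pairs of records matter. Call two records $\tau$-separated if a random query matches exactly one of them with probability at least $\tau$. The required size is a sum, over scales $\tau$, of the largest number $P(\tau)$ of pairwise separated records, less one.

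Second, in higher dimensions, we replace distances between pairs by volumes of tuples. This gives the workload dimension $\dim_\mu$. A local search constructs a model that meets the upper bound, and for fixed $d$ it also approximates $\dim_\mu$ (Theorem 3).

Finally, for fixed $d$, a coarser answer comes from counting the grid cells that often contain a corner of the query. This count is $G$.

### 1.2 Discussion

The lower bounds apply to every architecture, while the upper bound of Theorem 2 is attained by a weighted subset of the records. So if any $\sigma$-bit model guarantees average error $\epsilon$, then $O(\sigma+1)$ weighted records guarantee error $O(\epsilon)$.

It matters that the loss in error is only a constant. The required size can fall from an arbitrarily large value to zero when $\epsilon$ grows by a constant factor (Sec. 4). A logarithmic loss in error therefore cannot be exchanged for a logarithmic loss in size.

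## 2 Preliminaries

**Setup.** A dataset $D$ is a multiset of $n$ records. A query $q=q_1\times\dots\times q_d$ is a product of closed intervals. Its answer is $f_D(q)=\sum_{x\in D}f_x(q)$, where $f_x$ depends on the operation.

- *Cardinality estimation.* Here $x\in[0,1]^d$, and $f_x(q)$ is the indicator of $x\in q$.
- *Indexing.* This is the case $d=1$ with all intervals starting at $0$.
- *Range-sum estimation.* Each record has an additional attribute in $[0,1]$, which multiplies the indicator.

A *workload* is a probability measure $\mu$ on queries, and $\|h\|=\int|h|\,d\mu$. Throughout, $\delta=\epsilon/n\in(0,1]$ and $\log$ has base 2. We write $C$ for absolute constants and $C_d$ for constants that depend only on $d$.

**The Model Size Problem.** The first definition is that of Zeighami and Shahabi, for the norm above.

**Definition 1 (Required Model Size).** $\Sigma(\epsilon)$ is the least $\sigma$ for which there are $2^\sigma$ functions such that every $f_D$ is within distance $\epsilon$ of one of them.

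Training selects one of these functions, and inference evaluates it. Both may depend on $\mu$.

**Definition 2 (Required Sample Size).** A *weighted sample* of $D$ consists of records $x_i\in D$ with weights $\alpha_i\ge0$ that sum to $n$. Its error is $\|f_D-\sum_i\alpha_if_{x_i}\|$. We let $S(\epsilon)$ be the least $k$ such that every $D$ has a weighted sample with at most $k$ records and error at most $\epsilon$.

## 3 Bounds on Model Size for Every Query Distribution

All proofs are in Appendix B.

### 3.1 Bounds in One Dimension

The distance between $x,y\in[0,1]$ is the probability that a query contains exactly one of them. For range-sum estimation, add one more point that belongs to no query. Let $P(\tau)$ be the largest number of points with pairwise distances at least $\tau$, and put
$$\Gamma(\tau)=\sum_{j\ge0}\bigl(P(2^j\tau)-1\bigr).$$

**Theorem 1.** *Let $d=1$ and $\epsilon\ge1$. For each of the three operations and every workload,*

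*(i) $\Sigma(\epsilon)\ge\frac1{24}\Gamma(128\delta)$, and*

*(ii) $\Sigma(\epsilon)\le4\,\Gamma(\delta/3)$.*

Thus the optimal model spends a constant number of bits on each distinguishable location at each scale.

### 3.2 Bounds in Any Dimension

The formula above fails for $d\ge2$. For uniform queries, $P(\tau)$ has order $\tau^{-d}$, whereas the required size is $1/\delta$ up to logarithmic factors. Records can be pairwise far apart while their query functions are nearly linearly dependent. The next definition measures this dependence.

For functions $h_1,\dots,h_m$ and independent queries $q^{(1)},\dots,q^{(m)}\sim\mu$, put
$$V(h_1,\dots,h_m)=\frac1{m!}\,\mathbb E\left|\det\bigl(h_j(q^{(i)})\bigr)_{i,j}\right|,\qquad V(\emptyset)=1.$$

**Definition 3 (Workload Dimension).** Records $x_0,\dots,x_m$ are *$\tau$-independent* if the functions $h_i=f_{x_i}-f_{x_0}$ satisfy
$$V(h_1,\dots,h_m)\ \ge\ \tau^{\,m-|U|}\,V(h_i:i\in U)\qquad\text{for all }U\subseteq[m].$$
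The workload dimension $\dim_\mu(\tau)$ is the supremum of such $m$.

For $m=1$, this says that the two records are at distance at least $\tau$.

**Theorem 2.** *Let $m_\mu(\tau)=\min\{n,\dim_\mu(\tau)\}$. For each of the three operations, every $d$, every workload and every $0<\epsilon\le n$,*

*(i) $S(\epsilon)\ge\frac1{100}m_\mu(50\delta)$ and $\Sigma(\epsilon)\ge\frac18m_\mu(50\delta)$, and*

*(ii) $S(\epsilon)\le16\,m_\mu(\delta/C)+8$ and $\Sigma(\epsilon)\le C\,m_\mu(\delta/C)\cdot d\log(2d/\delta)$.*

The bounds on $S$ match with no dependence on $d$, $n$ or $\mu$. The extra factor for $\Sigma$ is the cost of storing one rounded record and its weight.

Definition 3 involves exponentially many determinants, but these never have to be evaluated.

**Theorem 3.** *Let $\mu$ be given as a finite list of queries with their probabilities.*

*(i) Given $D$, a sample satisfying Theorem 2(ii) can be computed in time polynomial in the input length and $\log(1/\delta)$, with $d$ part of the input.*

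*(ii) For cardinality estimation with fixed $d$ and $0<\tau\le1$, one can compute in polynomial time an integer $m$ with $m\le2\dim_\mu(\tau)$ and $\dim_\mu(C\tau)\le C(m+1)$.*

### 3.3 Explicit Bounds in Fixed Dimension

A *grid* has finitely many values $0=v_{j,0}<v_{j,1}<\cdots$ in $[0,1]$ on each axis $j$. Let $e_j(a)$ be the indicator of $v_{j,a}\in q_j$, and set $e_j(-1)=0$. The cell with index $i=(i_1,\dots,i_d)$ has the function
$$\chi_i(q)=\prod_{j=1}^d\bigl(e_j(i_j)-e_j(i_j-1)\bigr).$$
Apart from boundary conventions, $\|\chi_i\|$ is the probability that the query has exactly one corner in that cell. Let $G(\tau)$ be the maximum, over grids, of the number of cells $i\ne0$ with $\|\chi_i\|\ge\tau$. At most $2^d$ of the $\chi_i$ are nonzero at any query, so $G(\tau)\le2^d/\tau$.

**Theorem 4.** *Let $1\le\epsilon\le n/2$ and $L=\log(1/\delta)$. For cardinality estimation and every workload,*

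*(i) $\Sigma(\epsilon)\ge2^{-d-6}\,G(2^{d+6}\delta)$, and*

*(ii) $\Sigma(\epsilon)\le C_dL^{d+1}\,G\bigl(\delta/(C_dL^d)\bigr)$.*

In particular, if $G(\tau)=\tau^{-\gamma+o(1)}$ as $\tau\to0$, then the required size is $(n/\epsilon)^{\gamma+o(1)}$.

## 4 Example Workloads

The first three examples use Theorem 1, with $\epsilon\ge1$ and $n/\epsilon$ sufficiently large.

**Continuous indexing workloads.** Here $P(\tau)=\lfloor1/\tau\rfloor+1$, so $\Sigma=\Theta(n/\epsilon)$. This closes the $\sqrt n$ gap in Theorems 2 and 5 of Zeighami and Shahabi. This special case also follows from the classical entropy of monotone functions (Birman and Solomjak, 1967).

**Skewed lookups.** Suppose equality queries ask for the $i$-th key with probability $p_i$. Two keys are then at distance $p_i+p_j$. A Zipf law with exponent $\alpha>1$ gives $\Sigma=\Theta((n/\epsilon)^{1/\alpha})$. The law $p_i=2^{-i}$ gives $\Sigma=\Theta(\log^2(n/\epsilon))$.

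**Narrow windows.** Let the query have width $w$ and a uniform right endpoint. Distances lie between $\min\{|x-y|,w\}$ and $2|x-y|$. Hence $\Sigma=\Theta(n/\epsilon)$ for $\epsilon\le wn/128$, while always answering zero suffices for $\epsilon\ge wn$. Below this threshold, narrow queries cost as much as uniform ones.

**Uniform queries in high dimension.** We use a simple test for independence.

**Lemma 1.** *Suppose that for each $i\ge1$, with probability at least $\tau$, the query matches $x_i$ and no other record among $x_0,\dots,x_m$. Then these records are $\tau$-independent for cardinality estimation.*

In the uniform workload of Zeighami and Shahabi, all right endpoints and widths are independent and uniform on $[0,1]$. An interval contains $s$ with probability $(1-s^2)/2$. It contains both $0$ and $s$ with probability $(1-s)^2/2$. In particular, always answering zero has error at most $2^{-d}n$.

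Let $d\ge25$, $s=d^{-1/2}$ and $m=\lfloor e^{\sqrt d/2}/8\rfloor$. Choose $m+1$ records in $\{0,s\}^d$ with pairwise Hamming distance at least $d/4$ (Fact B below). Each is matched with probability at least $2^{-d}/4$, and each pair with probability at most $2^{-d}e^{-\sqrt d/2}$. Lemma 1 applies with $\tau=2^{-d}/8$, so Theorem 2 gives
$$\Sigma\bigl(2^{-d}n/400\bigr)\ge\tfrac18\min\bigl\{n,\lfloor e^{\sqrt d/2}/8\rfloor\bigr\}.$$
On large datasets, improving on the zero estimator by a factor of 400 already requires a size superpolynomial in $d$.

## 5 Related Work

Information-theoretic bounds for synopses appear in Kaushik et al. (2005). Wei and Yi (2018) give tight worst-case bounds for two-dimensional range counting. For uniform queries, the entropy bound of Blei, Gao and Li (2007) gives $\Sigma=O_d(\delta^{-1}\log^{d-1/2}(1/\delta))$, which is sharper than our general upper bounds on that workload. Workload-aware histograms and samples (Bruno et al., 2001; Chaudhuri et al., 2007) optimize within a chosen family of synopses. Croquevielle et al. (2026) prove distribution-dependent lower bounds for piecewise models of indexing. We know of no earlier characterization that covers all models and all workloads.

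Determinant and volume bounds are standard in discrepancy theory (Lovász, Spencer and Vesztergombi, 1986) and in private query release (Hardt and Talwar, 2010). The closest general result is by Dadush et al. (2018), who show that a volume bound determines hereditary discrepancy in any norm up to a logarithmic factor. Repeated halving turns discrepancy bounds into samples, but its errors accumulate over the rounds. Theorems 2 and 3 lose only constants, at each individual sample size.

Several of our tools are borrowed. The weights in the local search are a regularized form of Lewis weights (Lewis, 1978), and Lemma 5 adapts a zonotope inequality of Ball (1991). Lemma 7 is a form of balanced sampling (Deville and Tillé, 2004). Its proof combines the vertex argument of Beck and Fiala (1981) with the removal of large singular directions, as in Larsen (2019). Theorem 1(ii) uses the familiar tree-of-nets encoding of a measure in earth mover's distance.

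## 6 Conclusion

We characterized the required model size for every query distribution, allowing a constant factor in the error. The characterization is tight up to constants for bits in one dimension and for sampled records in every dimension. For bits with $d\ge2$, a factor of $O(d\log(2dn/\epsilon))$ remains. A formula that removes this factor is left open.

## A Discussion

**The remaining factor.** Neither $d$ nor the logarithm can be deleted from Theorem 2(ii). A workload consisting of one nontrivial query has $\dim_\mu\le1$, yet needs $\Omega(\log(n/\epsilon))$ bits for $1\le\epsilon\le n/128$. Next, let the query test $x_j\le1/2$ for a uniformly random attribute $j$. Datasets made of one repeated record show that $\Sigma(n/10)\ge d/8$, by Fact B. However, $\dim_\mu(\tau)=O(\tau^{-2})$ for every workload, by random sampling and Theorem 2(i).

**Other predicates.** The proofs of Theorems 2 and 3(i) use the shape of the queries only to round records. The bounds on $S$ and the lower bound on $\Sigma$ therefore hold for arbitrary selection predicates.

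**Constants.** The constant in Theorem 2(ii) is large and has not been optimized. We make no claim about empirical performance.

## B Proofs

### B.1 Intuition

For the lower bound in Theorem 2, a small model must confuse many subsets of an independent tuple. This makes a section of an associated convex body small, which contradicts independence.

For the upper bound, we add and delete records to increase a tractable substitute for $\ln V$. When no deletion helps, half of the chosen records are independent. When no addition helps, every record is a linear combination of the chosen ones, plus a part with small variance, plus a part with small norm. A sample can preserve the first part exactly and average out the second.

### B.2 Background

We use the following standard facts.

- **Fact A (Sauer–Shelah).** A subset of $\{0,1\}^p$ with more than $\sum_{i\le k}\binom pi$ elements shatters a set of more than $k$ coordinates. This sum is at most $2^{0.82p}$ for $k=p/4$, and at most $2^{p/8}$ for $k=p/100$.
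- **Fact B (Gilbert–Varshamov).** There are at least $e^{m/8}$ words in $\{0,1\}^m$ with pairwise Hamming distance at least $m/4$.
- **Fact C (Zonotope volume).** For an $M\times m$ matrix $A$, the set $A^\top[-1,1]^M$ has volume $2^mV(A)$, where $V(A)$ is the sum of the absolute values of the $m\times m$ minors of $A$.
- **Fact D (Brunn).** Among parallel sections of an origin-symmetric convex body, the one through the origin has the largest volume.

When only finitely many records are involved, we group queries by the set of records they match. This leaves finitely many classes $q\in[M]$ of positive probability. We represent a function $h$ by the vector $(\mu(q)h(q))_q$. Then $\|h\|$ is the $\ell_1$ norm, and $V(h_1,\dots,h_m)=V(A)$ for the matrix $A$ with these columns. We write $A_U$ for the columns indexed by $U$, and $|\cdot|$ for the Euclidean norm.

All lemmas are proved in Appendix C.

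**Lemma 2.** *For $0<\eta\le1$, there is a grid with $O(d/\eta)$ values per attribute such that every record $x$ has a grid record $x'$ with $\|f_x-f_{x'}\|\le\eta$.*

### B.3 Proof of Theorem 1

For range-sum estimation, place the extra point to the right of $1$. A record at $x$ with value $v$ acts as mass $v$ at $x$ and mass $1-v$ at the extra point. The upper bound below allows fractional masses, and the lower bound needs only $v\in\{0,1\}$. It therefore suffices to treat counting. Let $K$ be the convex hull of the functions $f_x$.

**Lemma 3.** *For each $\tau>0$, there is a subspace of dimension at least $(P(\tau)-1)/2$ whose ball of radius $\tau/2$ lies in $K-K$.*

*Proof of Part (i).* Every member of $nK$ is within distance $1$ of some $f_D$, as is seen by rounding its cumulative mass down to integers. Since $\epsilon\ge1$, the set $K$ is covered by $2^\Sigma$ balls of radius $2\delta$. Hence $K-K$ is covered by $4^\Sigma$ balls of radius $4\delta$.

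For $j\ge1$, apply Lemma 3 with $\tau_j=2\cdot64^j\delta$, obtaining a subspace of dimension $k_j$. Only finitely many $k_j$ are nonzero. The ball of radius $r_j=8^j\delta$ in this subspace lies in $8^{-j}(K-K)$. By comparing volumes, it contains $2^{k_j}$ points at pairwise distance at least $r_j/2$.

Choose one such point for each $j$, add them, and multiply by $7$. The result lies in $K-K$, because $7\sum_{j\ge1}8^{-j}=1$. If $j$ is the largest scale at which two choices differ, then the results are at distance at least
$$7\Bigl(\frac{r_j}2-2\sum_{i<j}r_i\Bigr)\ge\frac32r_j\ge12\delta.$$
No ball of radius $4\delta$ contains two of them. Since $P$ is non-increasing,
$$2\Sigma\ge\sum_{j\ge1}k_j\ge\frac12\sum_{j\ge1}\bigl(P(\tau_j)-1\bigr)\ge\frac1{12}\Gamma(128\delta).\qquad\blacksquare$$

*Proof of Part (ii).* Put $\tau=\delta/3$, and let $J\ge0$ be the least integer with $P(2^J\tau)=1$. Take $X_J=\{o\}$ for any point $o$. For $j=J-1,\dots,0$, extend $X_{j+1}$ to a maximal $2^j\tau$-separated set $X_j$. Give each $v\in X_j\setminus X_{j+1}$ the level $j$ and a parent $v'\in X_{j+1}$ at distance less than $2^{j+1}\tau$. This defines a tree with $m=|X_0|-1$ edges.

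Move every record to its nearest point of $X_0$, at total cost at most $\tau n$. If $\alpha_v$ is the fraction of the mass in the subtree of $v$, then after this move
$$f_D/n=f_o+\sum_{v\ne o}\alpha_v(f_v-f_{v'}).$$
For $v$ of level $j$, store $k_v=\lfloor2^jm\alpha_v\rfloor$. Replacing $\alpha_v$ by $k_v/(2^jm)$ costs at most $2\tau n/m$. The total error is therefore at most $3\tau n=\epsilon$.

Write $\lfloor k_v/4^j\rfloor$ in unary, followed by a stop bit and the remainder in $2j$ bits. Subtrees of the same level are disjoint, so there are at most $\sum_j2^{-j}m\le2m\le2\Gamma(\tau)$ unary digits. The other bits number at most
$$2\sum_{v\ne o}(\mathrm{level}(v)+1)=2\sum_j(|X_j|-1)\le2\Gamma(\tau).\qquad\blacksquare$$

### B.4 Proof of Theorem 2

**Lemma 4.** *Let $A$ have columns $f_{x_i}-f_{x_0}$ for a $\tau$-independent tuple $x_0,\dots,x_m$, and let $\emptyset\ne U\subseteq[m]$. Suppose every sign vector on $U$ extends to some $z\in\mathbb R^m$ with $\|Az\|_1\le\gamma$. Then $\gamma\ge\tau|U|/e$.*

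*Proof of Part (i).* Take a $50\delta$-independent tuple with $m\ge1$ and matrix $A$. Put $p=\min\{m,n\}$ and $\lambda=\lfloor n/p\rfloor\ge n/(2p)$. For $z\in\{0,1\}^p$, let $D_z$ contain $\lambda z_i$ copies of $x_i$, filled up with copies of $x_0$. Padding $z$ with zeros, we have $f_{D_z}=nf_{x_0}+\lambda Az$.

Suppose $\Sigma(\epsilon)\le p/8$. Then at least $2^{7p/8}$ vectors $z$ receive the same model. Any two of them satisfy
$$\|A(z-z')\|_1\le2\epsilon/\lambda\le4\delta p.$$
By Fact A, these vectors shatter a set $U$ with $|U|>p/4$. Their differences then realize every sign vector on $U$. Lemma 4 gives $4\delta p\ge50\delta|U|/e$. This is false whenever $|U|\ge0.24p$, so we have a contradiction.

Suppose instead that $S(\epsilon)\le p/100$. The sample of $D_z$ has answer function $nf_{x_0}+\lambda Ay_z$, where $y_z$ has at most $p/100$ nonzero coordinates, all in $[p]$. By Fact A, at least $2^{7p/8}$ vectors $z$ share the same support $R$ of $y_z$, and they shatter a set $U'$ with $|U'|>p/4$. The vectors $z-z'-y_z+y_{z'}$ realize every sign vector on $U=U'\setminus R$, and their images under $A$ have norm at most $4\delta p$. Since $|U|>0.24p$, we reach the same contradiction. $\blacksquare$

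For the upper bound, let $A$ be an $M\times m$ matrix, let $w\in[1/M,\infty)^M$, and write $W=\operatorname{diag}(w)$. Define
$$\psi(A,w)=\sum_qw_q+\ln\det\bigl(I+A^\top W^{-1}A\bigr),\qquad\psi(A)=\min_w\psi(A,w).$$
The minimum is attained because $\psi(A,w)\ge\sum_qw_q$.

**Lemma 5.** *A minimizer satisfies $\sum_qw_q\le m+1$. Moreover,*
$$2\ln V(A)\le\psi(A)\le2\max_{U\subseteq[m]}\ln V(A_U)+3m+1.$$

**Lemma 6.** *Let $w$ and $w^+$ be minimizers for $A$ and for $A^+=[A,h]$, and put $g=\psi(A^+)-\psi(A)$.*

*(i) We can write $h=Az+b+c$ with $\sum_qb_q^2/w_q\le4e^g$ and $\|c\|_1\le\sqrt{3ge^g}$.*

*(ii) If $g\ge13$, then $\psi(A^+,w^+)-\psi(A,w^+)\ge8$.*

**Lemma 7.** *Let $\nu$ be a finitely supported probability vector, let $z_x\in\mathbb R^m$, and let $\beta_x$ be Euclidean vectors of length at most $R$. There is a probability vector $\nu'$, supported on fewer than $8(m+1)$ points of the support of $\nu$, such that*
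$$\sum_x(\nu'_x-\nu_x)z_x=0,\qquad\Bigl|\sum_x(\nu'_x-\nu_x)\beta_x\Bigr|\le\frac{22R}{\sqrt{m+1}}.$$

*Proof of Part (ii).* Let $X$ be the set of records of $D$. Fix $x_0\in X$ and $0<\tau\le1$, and put $h_x=(f_x-f_{x_0})/\tau$.

*Step 1: Local search.* We maintain a subset of $X$, initially empty. Let $A$ be the matrix of its $m$ columns $h_x$. Changes in $\psi$ need only be estimated to within $1/2$. Repeat the following moves while one applies:

- Add a record if the estimated increase in $\psi$ exceeds $16$.
- Delete a record if the estimated decrease in $\psi$ is below $14$.

Each move raises $\psi(A)-15m$ by at least $1/2$, and this quantity starts at $1$. Expanding the determinants shows that $V(A_U)$ is at most the product of the $\ell_1$ norms of its columns, so $V(A_U)\le\tau^{-m}$. By Lemma 5, the search stops after $O(|X|\log(2/\tau))$ moves.

At the end, every addition raises $\psi$ by at most $17$, and every deletion lowers it by at least $13$. Let $w$ be a minimizer for the final $A$, and put $H=I+A^\top W^{-1}A$.

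*Step 2: The chosen set is small.* Let $A_{-i}$ be $A$ without column $i$. Cramer's rule and Lemma 6(ii) give
$$(H^{-1})_{ii}=\exp\bigl(\psi(A_{-i},w)-\psi(A,w)\bigr)\le e^{-8}.$$
By Jacobi's identity for complementary minors and Hadamard's inequality, every $U\subseteq[m]$ satisfies
$$\det H_{U,U}=\det H\cdot\det\bigl((H^{-1})_{U^c,U^c}\bigr)\le e^{-8(m-|U|)}\det H.$$
Choose $U$ to maximize $V(A_U)$, so that $V(A_U)\ge1$. Both inequalities of Lemma 5 now give
$$2\ln V(A_U)\le\psi(A_U,w)\le\psi(A)-8(m-|U|)\le2\ln V(A_U)+3m+1-8(m-|U|).$$
Thus $|U|\ge m/2$. By maximality and the scaling of the columns, $x_0$ and the records in $U$ are $\tau$-independent. Hence
$$m\le2\dim_\mu(\tau).\tag{1}$$

*Step 3: The sample.* By Lemma 6(i), every $x\in X$ has a decomposition
$$h_x=Az_x+b_x+c_x,\qquad|W^{-1/2}b_x|\le2e^{8.5},\qquad\|c_x\|_1\le8e^{8.5}.\tag{2}$$
For a chosen record, we simply take $b_x=c_x=0$.

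Apply Lemma 7 to the empirical distribution $\nu$ of $D$, with $\beta_x=W^{-1/2}b_x$. The terms $Az_x$ cancel. By Cauchy–Schwarz and Lemma 5, every vector $b$ satisfies $\|b\|_1\le\sqrt{m+1}\,|W^{-1/2}b|$. Therefore
$$\Bigl\|\sum_x(\nu'_x-\nu_x)h_x\Bigr\|_1\le44e^{8.5}+16e^{8.5}=:C_0.$$
The weights $n\nu'$ give a sample with error at most $C_0\tau n$. By (1), it has fewer than $16\dim_\mu(\tau)+8$ records, and it never has more than $n$. Taking $\tau=\delta/(3C_0)$ proves the bound on $S$, with error at most $\epsilon/3$.

*Step 4: Bits.* If $\dim_\mu(\tau)=0$, all records are within distance $\tau$ of each other, and no bits are needed. Otherwise, the sample has at most $k=24\,m_\mu(\tau)$ records.

Round these records using Lemma 2 with $\eta=\delta/3$. Round the weights down to multiples of $\epsilon/(3k)$. Each of the two roundings costs at most $\epsilon/3$. A record then takes $O(d\log(2d/\delta))$ bits, and the number of possible weight vectors is at most $\binom{k+\lfloor3k/\delta\rfloor}{k}\le(e+3e/\delta)^k$. $\blacksquare$

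### B.5 Proof of Theorem 3

*Proof of Part (i).* Use the $M$ listed queries as rows. The log-determinant in $\psi$ is convex in $(\ln w_q)_q$, as shown in the proof of Lemma 6. Hence $\psi(A,\cdot)$ is $(1/M)$-strongly convex in these variables, and its minimizer lies in $[1/M,m+1]^M$. The ellipsoid method finds $\psi(A)$ to within $1/4$, and $w$ to within a factor of $2$, in polynomial time.

Step 1 makes polynomially many such calls. Given $w$, finding a decomposition that satisfies (2) up to a constant factor is a convex program. Each round in the proof of Lemma 7 uses one singular value decomposition and one linear program. Its norm bounds are needed only up to constant factors, so approximate singular vectors suffice. $\blacksquare$

*Proof of Part (ii).* There are at most $(2M+1)^d$ distinct functions $f_x$. Run Step 1 with one representative of each, and output $m$. Inequality (1) holds as before, and (2) now holds for every record.

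If $C_0\tau\le1$, Step 3 gives $S(C_0\tau n)<8(m+1)$ for all $n$. Letting $n$ grow in Theorem 2(i) gives $\dim_\mu(50C_0\tau)\le800(m+1)$. If $C_0\tau>1$, this dimension is zero, since $V\le1$ in Definition 3. $\blacksquare$

### B.6 Proof of Theorem 4

*Proof of Part (i).* Put $\tau=2^{d+6}\delta$. We may assume $G(\tau)\ge1$, so that $\tau\le1$. Take a grid attaining $G(\tau)$, and keep each counted cell independently with probability $2^{-d-2}$.

Given that cell $i$ is kept, a query in the support of $\chi_i$ is in the support of another kept cell with probability less than $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the measure of this support is unshared. So there are $m=\lceil2^{-d-3}G(\tau)\rceil$ cells, each with unshared support of measure at least $\tau/2$. Since $\epsilon\ge1$, we have $m\le1/\tau\le n/2^d$.

For $i\ne0$, expanding the product gives $\chi_i=f_{D_i^+}-f_{D_i^-}$ for two datasets of equal size at most $2^d$. For each of the $m$ cells, take $\lfloor n/(2^dm)\rfloor$ copies of either $D_i^+$ or $D_i^-$. Fill up the dataset with a fixed record. Choices that differ in at least $m/4$ cells are at distance at least
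$$\frac m4\cdot\frac n{2^{d+1}m}\cdot\frac\tau2=4\epsilon.$$
They need different models, so Fact B gives $\Sigma(\epsilon)\ge m/8$. $\blacksquare$

*Proof of Part (ii).* Round the records using Lemma 2 with $\eta=\delta/3$. The grid has at most $2^\ell$ values per axis, where $1\le\ell\le C_dL$. Consider the $\ell^d$ subgrids that keep, on axis $j$, the indices divisible by $2^{\ell_j}$, where $0\le\ell_j<\ell$.

Clear the binary digits of an index $a$ from the lowest upward. This expresses $e_j(a)$ as $e_j(0)$ plus at most $\ell$ differences between subgrid neighbors. Multiplying over the axes expresses $f_x$ as $\chi_0$ plus at most $(\ell+1)^d$ cell functions of subgrids. Thus $f_D$ equals $n\chi_0$ plus a combination of cell functions with coefficients in $[0,n]$.

Drop the cell functions of norm below $\tau=\delta/(3(\ell+1)^d)$, at cost at most $\epsilon/3$. At most $\ell^dG(\tau)$ remain, and this set does not depend on $D$. Their norms sum to at most $(2\ell)^d$. Rounding their coefficients to multiples of $\epsilon/(3(2\ell)^d)$ therefore costs at most $\epsilon/3$, and each coefficient then takes at most $C_dL$ bits. $\blacksquare$

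## C Proof of Technical Lemmas

*Proof of Lemma 1.* For each $i$, the matrix $A$ has a private row whose only nonzero entry lies in column $i$ and is at least $\tau$. A nonzero maximal minor of $A_U$ uses no private row of an index outside $U$. Adding those rows gives a maximal minor of $A$ whose absolute value is at least $\tau^{m-|U|}$ times as large. Distinct minors give distinct row sets, so summing proves the claim. $\blacksquare$

*Proof of Lemma 2.* On axis $j$, let the distance between two values be the probability that $q_j$ contains exactly one of them. Along any increasing sequence, consecutive distances sum to at most $2$. A maximal $\eta/(d+1)$-separated set containing $0$ therefore has $O(d/\eta)$ elements. Move each coordinate to its nearest element of this set. For range-sum estimation, also round the value down to a multiple of $\eta/(d+1)$. Each change costs at most $\eta/(d+1)$. $\blacksquare$

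*Proof of Lemma 3.* Take $\tau$-separated points $x_0<\dots<x_p$ with $p=P(\tau)-1$, and put $h_i=f_{x_i}-f_{x_{i-1}}$. At any query, at most two of the $h_i$ are nonzero.

Form a graph on $[p]$ in which the edge $\{i,j\}$ has weight $\mu(h_ih_j\ne0)$. The edges at $i$ have total weight at most $\|h_i\|$. Let $U$ be the larger side of a maximum cut. For $i\in U$, at most half of that weight stays inside $U$, since otherwise moving $i$ would enlarge the cut. So with probability at least $\tau/2$, the function $h_i$ is the only nonzero one indexed by $U$. Hence
$$\Bigl\|\sum_{i\in U}z_ih_i\Bigr\|\ge\frac\tau2\sum_{i\in U}|z_i|.$$
These functions are therefore linearly independent. The ball of radius $\tau/2$ in their span lies in the convex hull of the $\pm h_i$, which is contained in $K-K$. $\blacksquare$

*Proof of Lemma 4.* Put $u=|U|$ and $Z=A^\top[-1,1]^M$. Suppose $y\in Z$ is supported on $U$. Extend its sign vector to a vector $z$ as in the hypothesis. Then
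$$\|y\|_1=\langle y,z\rangle\le\|Az\|_1\le\gamma.$$
So the central section $Z\cap\mathbb R^U$ has volume at most $(2\gamma)^u/u!$.

The projection of $Z$ onto the other coordinates is $A_{U^c}^\top[-1,1]^M$. Fubini's theorem and Facts C and D give
$$V(A)\le V(A_{U^c})\,\gamma^u/u!\le V(A_{U^c})\,(e\gamma/u)^u.$$
Independence gives $V(A)>0$ and $V(A)\ge\tau^uV(A_{U^c})$. Thus $\tau\le e\gamma/u$. $\blacksquare$

*Proof of Lemma 5.* Let $w$ be a minimizer, let $a_q$ be the rows of $A$, and put $H=I+A^\top W^{-1}A$. The derivative of $\psi$ in $w_q$ is $1-a_q^\top H^{-1}a_q/w_q^2$. Hence
$$a_q^\top H^{-1}a_q\le w_q^2,\tag{3}$$
with equality unless $w_q=1/M$. It follows that
$$\sum_qw_q\le1+\sum_q\frac{a_q^\top H^{-1}a_q}{w_q}=1+\operatorname{tr}(I-H^{-1})\le m+1.$$

For a set $R$ of $m$ rows, let $A^R$ be the corresponding submatrix and put $w_R=\prod_{q\in R}w_q$. By Cauchy–Schwarz and Cauchy–Binet,
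$$V(A)^2\le\sum_R\frac{(\det A^R)^2}{w_R}\cdot\sum_Rw_R\le\det H\cdot e^{\sum_qw_q}.$$
This proves the lower bound on $\psi(A)$.

For the upper bound, append the rows of the identity matrix to $A$, each with weight $1$, and call the result $B$. Since $H^{-1}\preceq I$, inequality (3) holds for every row of $B$. Hadamard's inequality for $B^RH^{-1/2}$ gives $|\det B^R|\le w_R\sqrt{\det H}$. By Cauchy–Binet,
$$\det H=\sum_R\frac{(\det B^R)^2}{w_R}\le\sqrt{\det H}\,\sum_R|\det B^R|=\sqrt{\det H}\sum_{U\subseteq[m]}V(A_U).$$
Thus $\ln\det H\le2m\ln2+2\max_U\ln V(A_U)$. Adding $\sum_qw_q\le m+1$ finishes the proof. $\blacksquare$

*Proof of Lemma 6.* For feasible weights $v$, put
$$\ell(v)=h^\top\bigl(\operatorname{diag}(v)+AA^\top\bigr)^{-1}h=\min_{h=Az+y}\Bigl(|z|^2+\sum_q\frac{y_q^2}{v_q}\Bigr).$$
The second equality is the formula for a least-norm solution. Sylvester's determinant identity and the rank-one update formula give
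$$\psi(A^+,v)=\psi(A,v)+\ln(1+\ell(v)).\tag{4}$$
Write $\ell^+=\ell(w^+)$.

By Cauchy–Binet, $\det(I+A^\top W^{-1}A)$ is a polynomial in the $1/w_q$ with nonnegative coefficients. Its logarithm $\varphi$ is therefore convex in the variables $\ln w_q$. With derivatives taken in these variables, optimality of $w$ gives
$$\sum_q\bigl(w_q+\partial_q\varphi(w)\bigr)\ln(w_q^+/w_q)\ge0.$$
Combining this with the convexity of $\varphi$ and with (4), we obtain
$$g\ \ge\ \ln(1+\ell^+)+\sum_q\Bigl(w_q^+-w_q-w_q\ln\frac{w_q^+}{w_q}\Bigr).$$
Every summand is nonnegative. On $E=\{q:w_q^+>4w_q\}$, the summand is at least $w_q^+/3$, because $t-1-\ln t\ge t/3$ for $t\ge4$. Therefore
$$\ell^+\le e^g,\qquad\sum_{q\in E}w_q^+\le3g.$$

For Part (i), take $z$ and $y$ attaining $\ell^+$. Let $c$ be the restriction of $y$ to $E$, and let $b=y-c$. Then $\sum_qb_q^2/w_q\le4\ell^+$, and Cauchy–Schwarz gives $\|c\|_1\le\sqrt{3g\ell^+}$.

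For Part (ii), let $v_q=w_q+w_q^+/(3g)$ on $E$, and $v_q=w_q$ elsewhere. Increasing the weights cannot increase $\varphi$, so $\psi(A,v)\le\psi(A)+1$. Also, $v\ge w^+/(3g)$ in every coordinate, so $\ell(v)\le3g\ell^+$. By (4),
$$g\le1+\ln(1+3g\ell^+).$$
For $g\ge13$, this gives $\ell^+\ge(e^{g-1}-1)/(3g)>e^8$. Applying (4) with $v=w^+$ proves the claim. $\blacksquare$

*Proof of Lemma 7.* Suppose the current vector $\nu$ has support size $s\ge8(m+1)$. Let $T$ be the set of support points with weight at most $2/s$, so that $|T|\ge s/2$.

Let $B$ have columns $\nu_x\beta_x$ for $x\in T$. Its squared singular values sum to at most $4R^2|T|/s^2$. Hence at most $|T|/4$ singular values exceed $4R/s$.

Consider the vectors $y\in[-1,1]^T$ that are orthogonal to the corresponding right singular vectors and satisfy
$$\sum_{x\in T}y_x\nu_x=0,\qquad\sum_{x\in T}y_x\nu_xz_x=0.$$
There are at most $|T|/4+m+1\le|T|/2$ equations in total. A vertex $y$ of this polytope therefore has at least $|T|/2$ coordinates equal to $\pm1$. Replacing $y$ by $-y$ if necessary, at least $s/8$ coordinates equal $-1$.

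Replace $\nu_x$ by $\nu_x(1+y_x)$ for $x\in T$. The result is a probability vector with the same mean of $z_x$ and with support size at most $7s/8$. The mean of $\beta_x$ moves by
$$|By|\le(4R/s)\,|y|\le4R/\sqrt s.$$
Repeat until the support has fewer than $8(m+1)$ points. The total movement is at most
$$\frac{4R}{\sqrt{8(m+1)}}\sum_{i\ge0}\Bigl(\frac78\Bigr)^{i/2}\le\frac{22R}{\sqrt{m+1}}.\qquad\blacksquare$$
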